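# On the law of robustness for data with only a Poincaré inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The law of robustness says that fitting $n$ noisy samples in dimension $d$ with a bounded Lipschitz constant takes about $nd$ parameters. It assumes Gaussian concentration of the inputs. Under a Poincaré inequality, or under exponential concentration, the best known lower bound is $n\sqrt d$, and it has been open which rate is correct. We show that the answer depends on the model. For arbitrary models it is $n\sqrt d$: we construct a distribution with a Poincaré constant of optimal order on which $O(n\sqrt d)$ parameters interpolate any labels robustly. For two-layer networks it is $nd$ up to logarithms: on every Poincaré distribution in the unit ball, a robust two-layer ReLU network with arbitrary weights needs $n/\mathrm{polylog}(nd)$ neurons. The lower bound comes from a PAC-Bayesian inequality whose complexity term is an expected input-gradient norm. We obtain it by applying the Gaussian log-Sobolev inequality to the noise of a reversible chain on the data.

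## 1. Introduction

A model with $p$ parameters that fits $n$ samples below the noise level has Lipschitz constant $\tilde\Omega(\sqrt{nd/p})$ (Bubeck & Sellke, 2021). This law assumes that every Lipschitz function of the input has Gaussian tails. Many distributions fail this assumption and satisfy only a Poincaré inequality, which gives exponential tails. For these, Bubeck and Sellke noted that their argument yields the weaker bound $n\sqrt d/p$, and Peter (2026) worked out this case in detail. Peter leaves open whether, under exponential concentration, a fit with bounded Lipschitz constant needs complexity $nd$ or only $n\sqrt d$.

In this work we settle that question, and we show that two-layer networks behave differently from arbitrary models. The table gives the complexity needed on Poincaré data when the Lipschitz constant and the margin below the noise level are constants.

| Model class | Previous lower bound | This work |
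|---|---|---|
| Arbitrary | $n\sqrt d$ | $O(n\sqrt d)$ can suffice (Theorem 3) |
| Inside a $D$-dimensional linear space | $n\sqrt d$ | $\Omega(nd/\log(nD))$ is necessary (Corollary 1) |
| Two-layer networks | $n\sqrt d$ | $\tilde\Omega(nd)$ is necessary (Corollaries 2 and 3) |

Our lower bounds build on an idea of Adi et al. (2020). They run Herbst's argument in the input space of a Gaussian data model. This bounds the PAC-Bayesian complexity term by an integral of expected squared input gradients under exponential tilts. Poincaré data need not satisfy a log-Sobolev inequality, so the argument does not apply to them directly. We therefore add Gaussian noise to a training point, denoise it, and repeat. Read backwards in time, each denoising step is a Gaussian step, and their argument applies to it. The price is the number of steps after which the chain has forgotten its starting point, as far as the model can tell. For two-layer networks this number is polylogarithmic. For arbitrary models it can be a power of $d$, and our construction exploits this.

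## 2. Related work

The law of robustness was conjectured for two-layer networks by Bubeck et al. (2021). It was proved for smoothly parametrized classes on isoperimetric data by Bubeck & Sellke (2021). Shmalo (2026) treats piecewise-linear two-layer networks with arbitrary weights on Gaussian and spherical data. We use his observation that the Lipschitz constant controls the size of each kink. Kumar et al. (2024) bring mutual information into the parameter count.

Without isoperimetry, Wu et al. (2023) prove a bound of order $\sqrt{n/p}$ on bounded supports. The closest work to ours is Peter (2026). Under exponential concentration he proves that the Lipschitz constant is at least of order $\varepsilon\sqrt d\,n/(n+Q)$, where $Q$ is the complexity of the class. A product of Laplace laws attains this in some parameter ranges, but that example does not settle the case of a bounded Lipschitz constant. For two-layer networks with bounded Lipschitz constant his bound gives $\tilde\Omega(n/\sqrt d)$ neurons, and we obtain $\tilde\Omega(n)$. For log-concave laws, Brazitikos (2026) obtains a log-Sobolev inequality on a convex set of large measure, with a logarithmic loss. We make no convexity assumption.

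Our chain is the proximal sampler of Lee et al. (2021), whose spectral gap under a Poincaré inequality is known (Chen et al., 2022). Brazitikos (2026) uses the same chain for convex-order comparisons. Splitting a reversible chain into forward and backward martingales goes back to Lyons & Zheng (1988) and Naor et al. (2006). The logarithm of the dimension in Corollary 1 parallels Naor (2017). Bounding a function between low-degree polynomials is a standard moment-matching device (Kane et al., 2013), and per-sample information bounds follow Xu & Raginsky (2017) and Bu et al. (2020).

Quotients by codes that have a large spectral gap and a large diameter appear in Khot & Naor (2006). Such quotients embed poorly in Euclidean space. Our construction places one inside Euclidean data, as a latent variable shared by many blocks of coordinates.

## 3. Background

Let $\mu$ be a distribution on the unit ball $\mathbb B\subset\mathbb R^d$, and write $\mu f=\mathbb E_{x\sim\mu}f(x)$. Lipschitz constants are measured on $\mathbb B$ unless we say otherwise. Throughout, $\kappa\ge1$, $L\ge1$ and $\varepsilon\in(0,1]$. The constants $C,c>0$ depend only on $\kappa$ and may change from line to line.

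**Definition 1.** The distribution $\mu$ is *$\kappa$-Poincaré* if $\mathrm{Var}_\mu f\le\frac\kappa d\,\mu\|\nabla f\|^2$ for all smooth $f$. For $\alpha\in[1,2]$, it has *$\psi_\alpha$ concentration* with constant $\kappa$ if every $1$-Lipschitz $f$ satisfies
$$\mathbb P\big(|f-\mu f|\ge t\sqrt{\kappa/d}\big)\le2e^{-t^\alpha}\qquad\text{for all }t\ge0 .$$

The case $\alpha=2$ is the isoperimetry assumption of Bubeck and Sellke. The case $\alpha=1$ is exponential concentration. It follows from the Poincaré inequality after multiplying $\kappa$ by a universal constant (Gromov & Milman, 1983).

The sample $(x_i,y_i)_{i\le n}$ is i.i.d., with $x_i\sim\mu$ and $y_i\in[-1,1]$. The noise level is $\sigma^2=\mathbb E\,\mathrm{Var}(y\mid x)$. A function $f$ *fits* the sample if
$$\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le\sigma^2-\varepsilon .$$
A class $\mathcal F$ has *complexity at most $Q$*, where $Q\ge1$, if there are at most $e^Q$ functions such that each $f\in\mathcal F$ is within $\varepsilon/256$ of one of them plus a constant, uniformly on $\mathbb B$. For a class with $p$ parameters of polynomial size and a polynomially Lipschitz parametrization, $Q=\tilde O(p)$.

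We use two standard inequalities. The first is the change of measure behind PAC-Bayesian bounds (e.g., Alquier et al., 2016), with the law of $w$ as the prior.

**Theorem 1** (Donsker–Varadhan; Gross; see Ledoux, 1999).

(a) Let $w'$ have the law of $w$ and be independent of $X$, and let $I$ denote mutual information. For integrable $\Phi$,
$$\mathbb E\,\Phi(w,X)\le I(w;X)+\log\mathbb E\,e^{\Phi(w',X)} .$$

(b) If $\xi\sim N(0,vI_d)$ and $F$ is Lipschitz, then
$$\mathbb E[Fe^F]-\mathbb E e^F\log\mathbb E e^F\le\frac v2\,\mathbb E\big[\|\nabla F\|^2e^F\big].$$

All our lower bounds go through one quantity. It measures how far a function can exceed its mean at a data point, when the function is chosen using $J$ nats of information about that point:
$$\Delta(\mathcal F,J)=\sup\ \mathbb E\,[f_w(x)-\mu f_w].$$
The supremum is over pairs $(w,x)$ such that $x\sim\mu$, $w$ takes finitely many values, $I(w;x)\le J$, and each $f_w$ lies in $\mathcal F\cup(-\mathcal F)$.

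**Lemma 1.** Let $\mathcal F$ be a class of $L$-Lipschitz functions with complexity at most $Q$. If $\Delta(\mathcal F,Q/n)\le\varepsilon/32$, then with probability at least $1-4e^{-cn\varepsilon^2/L^2}$ no member of $\mathcal F$ fits the sample.

This is a form of the noise-correlation reduction of Bubeck and Sellke, and we prove it in the Appendix. When its conclusion holds for the $L$-Lipschitz members of a class, we say that the class *has no $L$-Lipschitz fit*.

Lemma 1 recovers the known bounds. Suppose that $\mu$ has $\psi_\alpha$ concentration, and put $V=|f_w(x)-\mu f_w|/(L\sqrt{\kappa/d})$. If $w$ were independent of $x$, we would have $\mathbb E e^{V^\alpha/2}\le3$. Theorem 1(a) therefore gives $\mathbb EV^\alpha\le2(J+\log3)$, so $\Delta\le CL(1+J)^{1/\alpha}/\sqrt d$. Hence there is no $L$-Lipschitz fit when
$$1+Q/n\le c\,(\varepsilon\sqrt d/L)^\alpha. \tag{1}$$
The threshold for $Q$ is of order $nd$ when $\alpha=2$, and of order $n\sqrt d$ when $\alpha=1$.

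## 4. PAC-Bayesian bounds for Poincaré data

Fix $h\in(0,1]$. Let $\xi\sim N(0,\frac hdI_d)$, and write $\bar f(x)=\mathbb E_\xi f(x+\xi)$. The *resampling chain* starts at $x_0\sim\mu$ and repeats two moves:

1. Set $u_t=x_t+\xi_t$, where $\xi_t$ is a fresh copy of $\xi$.
2. Draw $x_{t+1}$ from the conditional law of $x\sim\mu$ given $x+\xi=u_t$.

The pairs $(x_t,u_t)$ and $(x_{t+1},u_t)$ have the same law. Hence the path $(x_0,u_0,x_1,\dots,u_{T-1},x_T)$ has the same law as its reversal. We write $P$ for the transition operator from $x_t$ to $x_{t+1}$.

Our main inequality bounds the change of a data-dependent function along this chain by its expected squared input gradient. It holds for every $\mu$.

**Theorem 2.** Let $x_0\sim\mu$, let $w$ be a finitely valued random variable that may depend on $x_0$, and let each $f_w$ be Lipschitz on $\mathbb R^d$. Run the chain with fresh randomness. Put
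$$M_{w,x}(\beta)=\mathbb E_\xi\,e^{\beta f_w(x+\xi)},\qquad G_{w,x}(\beta)=\mathbb E_\xi\Big[\|\nabla f_w(x+\xi)\|^2\,\frac{e^{\beta f_w(x+\xi)}}{M_{w,x}(\beta)}\Big].$$
Then for every $\lambda>0$ and $T\ge1$,
$$\mathbb E\big[\bar f_w(x_0)-\bar f_w(x_T)\big]\le\frac{I(w;x_0)}\lambda+\frac h{2d}\sum_{t=1}^T\mathbb E\int_0^\lambda G_{w,x_t}(\beta)\,d\beta. \tag{2}$$

*Proof.* We first write the left side as a sum of backward increments. We then bound the moment generating function of one increment, and finally we change the measure.

*Step 1: telescoping.* For a fixed index $v$, define
$$A_t(v)=f_v(u_t)-\bar f_v(x_t),\qquad A'_t(v)=f_v(u_t)-\bar f_v(x_{t+1}).$$
Then $\bar f_v(x_t)-\bar f_v(x_{t+1})=A'_t(v)-A_t(v)$. The noise $\xi_t$ is independent of $(w,x_t)$, so $\mathbb EA_t(w)=0$. The left side of (2) therefore equals $\mathbb E\sum_{t=0}^{T-1}A'_t(w)$.

*Step 2: Herbst's argument.* Fix $v$ and $x$, and write $M=M_{v,x}$. The function $K(\beta)=\beta^{-1}\log M(\beta)$ tends to $\bar f_v(x)$ as $\beta\to0$. By Theorem 1(b),
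$$K'(\beta)=\frac{\beta M'(\beta)-M(\beta)\log M(\beta)}{\beta^2M(\beta)}\le\frac h{2d}\,G_{v,x}(\beta).$$
Integrating over $[0,\lambda]$ gives
$$\Psi_v(x):=\log\mathbb E_\xi\,e^{\lambda(f_v(x+\xi)-\bar f_v(x))}\le\frac{\lambda h}{2d}\int_0^\lambda G_{v,x}(\beta)\,d\beta. \tag{3}$$

*Step 3: change of measure.* Condition on $(x_{t+1},u_{t+1},\dots,x_T)$. By reversibility, $u_t-x_{t+1}$ then has the law of $\xi$. Integrating out $u_0,u_1,\dots$ in this order shows that, for every fixed $v$,
$$\mathbb E\exp\Big(\sum_{t=0}^{T-1}\big[\lambda A'_t(v)-\Psi_v(x_{t+1})\big]\Big)=1 .$$
The path depends on $w$ only through $x_0$, so its mutual information with $w$ is $I(w;x_0)$. Theorem 1(a) gives
$$\lambda\,\mathbb E\sum_{t=0}^{T-1}A'_t(w)\le I(w;x_0)+\sum_{t=1}^T\mathbb E\,\Psi_w(x_t).$$
Substituting (3) and dividing by $\lambda$ proves (2). ∎

Now let every member of $\mathcal F$ be $L$-Lipschitz on $\mathbb R^d$. Then $G\le L^2$ and $|f-\bar f|\le L\sqrt h$. Also $\mathbb E\bar f_w(x_T)=\mathbb E(P^T\bar f_w)(x_0)$. Optimizing (2) over $\lambda$ gives
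$$\Delta(\mathcal F,J)\le2L\sqrt h+L\sqrt{\frac{2hTJ}d}+\mathbb E\sup_{f\in\mathcal F}\big|(P^T-\mu)\bar f(x_0)\big|. \tag{4}$$
The middle term has the Gaussian rate $\sqrt{J/d}$, multiplied by the square root of the running time $hT$. The last term asks the chain to mix only as seen by $\mathcal F$.

The Poincaré inequality enters through the spectral gap of $P$. We recall the short argument. Let $\mu$ be $\kappa$-Poincaré, let $u=x+\xi$, and let $\phi$ be bounded. Then $\nabla\bar\phi(x)=\frac dh\,\mathrm{Cov}(\phi(u),\xi\mid x)$, so $\|\nabla\bar\phi(x)\|^2\le\frac dh\mathrm{Var}(\phi(u)\mid x)$. Therefore
$$\mathrm{Var}\,\bar\phi(x)\le\frac\kappa h\big(\mathrm{Var}\,\phi(u)-\mathrm{Var}\,\bar\phi(x)\big).$$
On centered functions, the map $\phi\mapsto\bar\phi$ thus has squared norm at most $\kappa/(\kappa+h)\le e^{-h/(2\kappa)}$. The operator $P$ is this map composed with its adjoint. Working coordinate by coordinate, we get for every square-integrable vector-valued $\Phi$
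$$\mathbb E\|(P^T-\mu)\Phi(x_0)\|\le e^{-hT/(2\kappa)}\big(\mu\|\Phi\|^2\big)^{1/2}. \tag{5}$$

### 4.1. Linear models

We first consider classes that lie in a linear space of moderate dimension. Examples are models with fixed features, linearized networks, and networks that compute polynomials of degree at most $q$, for which $D\le(d+1)^q$.

**Corollary 1.** Let $\mu$ be $\kappa$-Poincaré. Suppose that $\mathcal F$ has complexity at most $Q$ and spans a subspace of $L^2(\mu)$ of dimension at most $D$. Then $\mathcal F$ has no $L$-Lipschitz fit if
$$L\le\frac\varepsilon{96}\sqrt{\frac{nd}{\kappa\,Q\,\log(e+nD/Q)}} .$$

*Proof.* Keep only the $L$-Lipschitz members. Extend each to $\mathbb R^d$ by composing it with the projection onto $\mathbb B$.

Let $\Phi$ be the vector formed by an orthonormal basis of the span of the functions $f-\mu f$, so that $\mu\|\Phi\|^2\le D$. Each $f-\mu f$ equals $\langle a,\Phi\rangle$ with $\|a\|^2=\mathrm{Var}_\mu f\le\kappa L^2/d$. Replacing $\bar f$ by $f$ in the last term of (4) costs at most $2L\sqrt h$. By (5),
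$$\Delta(\mathcal F,J)\le4L\sqrt h+L\sqrt{\frac{2hTJ}d}+L\sqrt{\frac{\kappa D}d}\;e^{-hT/(2\kappa)} .$$
Fix $hT=\kappa\log(e+D/J)$ and let $T\to\infty$, so that $h\to0$. This gives
$$\Delta(\mathcal F,J)\le3L\sqrt{\frac{\kappa J}d\log\Big(e+\frac DJ\Big)} .$$
Apply Lemma 1 with $J=Q/n$. ∎

For polynomial $D$, this is the whole Bubeck–Sellke trade-off, up to a logarithm.

### 4.2. Non-linear models

Two-layer networks span an infinite-dimensional space, so Corollary 1 does not apply to them. We show that the chain nevertheless forgets all smoothed neurons at once. A *ridge function* has the form $x\mapsto\rho(\langle v,x\rangle)$ with $\|v\|=1$. Let $\mathcal R$ be the set of ridge functions for which $\rho$ is $1$-Lipschitz on $\mathbb R$.

**Lemma 2.** Let $\mu$ be $\kappa$-Poincaré and let $\ell\ge\log(ed/h)$. There is a $T$ with $hT\le C\ell^3/h$ such that
$$\mathbb E\sup_{f\in\mathcal R}\big|(P^T-\mu)\bar f(x_0)\big|\le Ce^{-\ell}.$$

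*Proof.* We replace the input by a nearby sub-Gaussian vector, bound each smoothed neuron by polynomials in that vector, and apply (5) to the monomials.

*Step 1: a sub-Gaussian proxy for the input.* Let $x_*$ be the mean of $\mu$. Put $S=\lceil2\kappa\ell/h\rceil$ and $s=hS$, so that $2\kappa\ell\le s\le3\kappa\ell$. Define
$$Z(x)=\sqrt d\;\mathbb E[x_0-x_S\mid x_0=x],\qquad E(x)=\|\sqrt d\,(x-x_*)-Z(x)\|.$$
Applying (5) to $\Phi(x)=x$ gives $\mu E\le\sqrt d\,e^{-\ell}$.

Put $\xi'_t=u_t-x_{t+1}$. Then $x_0-x_S=\sum_{t<S}(\xi'_t-\xi_t)$, and the $\xi_t$ are independent of $x_0$. By reversibility, the $\xi'_t$ are i.i.d. copies of $\xi$. Hence $Z(x_0)$ is a conditional expectation of the vector $\sqrt d\sum_{t<S}\xi'_t\sim N(0,sI_d)$. Jensen's inequality gives, for unit $v$, even $k$ and $j\le k$,
$$\mu\langle v,Z\rangle^k\le s^{k/2}(k-1)!!,\qquad \mu\|Z\|^{2j}\le\big(s(d+2k)\big)^j. \tag{6}$$

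*Step 2: polynomial approximation.* For $f\in\mathcal R$ we can write
$$\bar f(x)=d^{-1/2}\phi\big(\sqrt d\,\langle v,x-x_*\rangle\big),$$
where $\phi$ is the convolution of a $1$-Lipschitz function with the $N(0,h)$ density. The $j$-th derivative of this density has $L^1$ norm at most $\sqrt{j!}\,h^{-j/2}$. With $m=\lceil\ell\rceil$, it follows that $\|\phi^{(m)}\|_\infty\le(m/h)^{m/2}$.

Fix a probability density $\chi$ on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$ and whose first absolute moment is at most a constant $c_0\ge1$. For example, take $\chi(t)\propto(\sin(t/4)/t)^4$. Put $R=ec_0\sqrt{m/h}$, and let $U$ denote convolution with $\chi_R(t)=R\chi(Rt)$. Define
$$\phi_R=\phi-(\mathrm{Id}-U)^m\phi=U\sum_{l=0}^{m-1}(\mathrm{Id}-U)^l\phi .$$
The operator $U$ commutes with differentiation, and $\|(\mathrm{Id}-U)\psi\|_\infty\le(c_0/R)\|\psi'\|_\infty$ for Lipschitz $\psi$. Hence
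$$\|\phi-\phi_R\|_\infty\le(c_0/R)^m(m/h)^{m/2}=e^{-m}.$$
Bernstein's inequality for band-limited functions in $L^1$ (Boas, 1954, Chapter 11) gives $\|\chi_R^{(j)}\|_1\le R^j$. Since $\|\phi'\|_\infty\le1$, we get $\|\phi_R^{(j)}\|_\infty\le2^mR^j$ for all $j\ge1$.

Let $k$ be the least even integer with $k\ge e^2R^2s$. Then $4m\le k\le C\ell^2/h$. Taylor's theorem gives
$$\Big|\phi_R(t)-\sum_{j<k}b_jt^j\Big|\le\frac{2^m(Rt)^k}{k!},\qquad |b_j|\le\frac{2^mR^j}{j!}\quad(j\ge1). \tag{7}$$
At $t=\langle v,Z\rangle$, by (6), the $\mu$-mean of the remainder bound in (7) is at most
$$2^m\frac{(R^2s/2)^{k/2}}{(k/2)!}\le2^m\Big(\frac{eR^2s}k\Big)^{k/2}\le2^me^{-k/2}\le e^{-\ell}.$$

*Step 3: mixing of the monomials.* We have $\langle v,Z\rangle^j=\langle v^{\otimes j},Z^{\otimes j}\rangle$, and therefore
$$|(P^T-\mu)\langle v,Z\rangle^j|\le\|(P^T-\mu)Z^{\otimes j}\|\qquad\text{for every unit }v .$$
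The remainder bound in (7) is itself a monomial. Its value under $P^T$ thus exceeds its $\mu$-mean by at most a term of the same kind, with $j=k$. Collecting the errors from Steps 1 and 2, we obtain pointwise, for all $f\in\mathcal R$,
$$\sqrt d\,\big|(P^T-\mu)\bar f\big|\le P^TE+\mu E+4e^{-\ell}+2^m\sum_{j=1}^k\frac{R^j}{j!}\big\|(P^T-\mu)Z^{\otimes j}\big\| .$$
The right side does not depend on $f$. Its first two terms have total mean at most $2\sqrt d\,e^{-\ell}$. By (5), (6) and $R^2s\le k$, the last term has mean at most
$$e\,2^m\,e^{-hT/(2\kappa)}\big(k(d+2k)\big)^{k/2}.$$
Since $\ell\ge\log(ed/h)$, we have $\log(k(d+2k))\le C\ell$. The choice $T=\lceil Ck\ell/h\rceil$ therefore makes this mean at most $e^{-\ell}$, and it satisfies $hT\le C\ell^3/h$. Dividing by $\sqrt d$ completes the proof. ∎

A *two-layer network with budget $B\ge1$* is a function
$$f(x)=\sum_j\rho_j(\langle v_j,x\rangle),\qquad\|v_j\|=1,\qquad\sum_j\mathrm{Lip}(\rho_j)\le B .$$
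The number of neurons is unrestricted, and each neuron may have its own activation.

**Corollary 2.** Let $\mu$ be $\kappa$-Poincaré, and let $\mathcal F$ be a class of two-layer networks with budget $B$ and complexity at most $Q$. Then $\mathcal F$ has no $L$-Lipschitz fit if
$$Q\le c\,\frac{\varepsilon^4\,nd}{L^4\log^4(2dBL/\varepsilon)} .$$

*Proof.* Keep only the $L$-Lipschitz members. Set
$$\ell=C_1\log(2dBL/\varepsilon),\qquad h=\frac{\varepsilon^2}{768^2L^2\ell},\qquad\delta=3\sqrt{h\ell}.$$
Then $\delta\le\frac12$, and $\ell\ge\log(ed/h)$ once the constant $C_1$ is large enough.

A member $f$ is only known to be $L$-Lipschitz on $\mathbb B$, and the noise can leave $\mathbb B$. We therefore modify $f$ twice.

- Let $f_1(x)=f((1-\delta)x)$. This is a network with budget $B$. It is $L$-Lipschitz on $(1+\delta)\mathbb B$, and $|f_1-f|\le L\delta$ on $\mathbb B$.
- Let $f_2$ be $f_1$ composed with the projection onto $(1+\delta)\mathbb B$. It is $L$-Lipschitz on $\mathbb R^d$ and equals $f_1$ on $\mathbb B$.

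Gaussian concentration gives $\mathbb P(\|\xi\|>\sqrt h+t)\le e^{-t^2/(2h)}$. Hence, on $\mathbb B$,
$$|\bar f_2-\bar f_1|\le B\,\mathbb E(\|\xi\|-\delta)_+\le Be^{-\ell}.$$
Apply (4) to the functions $f_2$, with $T$ from Lemma 2. In the last term of (4), replace $\bar f_2$ by $\bar f_1$ and use Lemma 2 on each neuron. This gives
$$\Delta(\mathcal F,J)\le8L\sqrt{h\ell}+CL\sqrt{\frac{\ell^3J}{hd}}+CBe^{-\ell}.$$
The first term equals $\varepsilon/96$. The last is at most $\varepsilon/96$ for large $C_1$. The middle term is at most $\varepsilon/96$ when $J\le c\,\varepsilon^4d/(L^4\ell^4)$. Lemma 1 completes the proof. ∎

For ReLU networks, no assumption on the weights is needed.

**Corollary 3.** Let $\mu$ be $\kappa$-Poincaré. The class of all functions $a_0+\sum_{j=1}^ka_j(\langle v_j,x\rangle-b_j)_+$, with arbitrary weights and biases, has no $L$-Lipschitz fit if
$$1\le k\le c\,\frac{\varepsilon^4\,n}{L^4\log^5(2ndL/\varepsilon)} .$$

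*Proof.* Take an $L$-Lipschitz member. Absorb into an affine term every neuron that is affine on $\mathbb B$, and normalize the others so that $\|v_j\|=1$. Merge neurons that share a hyperplane, using $(-t)_+=t_+-t$. On $\mathbb B$ the function becomes
$$a_0+\langle v_0,x\rangle+\sum_ja_j(\langle v_j,x\rangle-b_j)_+,$$
with at most $k$ distinct hyperplanes and $|b_j|<1$.

At an interior point of $\mathbb B$ that lies only on the $j$-th hyperplane, the gradient jumps by $a_jv_j$. Hence $|a_j|\le2L$, as in Shmalo (2026), and then $\|v_0\|\le(2k+1)L$. The budget is therefore at most $(4k+1)L$.

Moving every parameter by at most $t$ changes the function by at most $CkLt$ on $\mathbb B$. Volumetric nets of the parameter ranges thus give complexity $Q\le Ckd\log(2kL/\varepsilon)$. Now apply Corollary 2 and use $k\le n$. ∎

For constant $L$ and $\varepsilon$ this is optimal up to logarithms, because one neuron per sample interpolates well-separated points on the sphere robustly (Bubeck et al., 2021).

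## 5. A matching construction

We now show that (1) cannot be improved for arbitrary models, for any $\alpha$. The case $\alpha=1$ with constant $L$ answers Peter's question.

**Theorem 3.** There are universal constants $\kappa,C,c$ with the following property. Let $\alpha\in[1,2]$ and $C\le L\le\sqrt d/C$. Then there is a distribution $\mu$ on $\mathbb B$ such that:

(a) $\mu$ is $\kappa$-Poincaré and has $\psi_\alpha$ concentration with constant $\kappa$.

(b) For every $n$ there is a class $\mathcal F$ of functions, each $L$-Lipschitz on $\mathbb R^d$, with
$$\log|\mathcal F|\le Cn(\sqrt d/L)^\alpha .$$
With probability at least $1-n^2\exp(-c(\sqrt d/L)^\alpha)$ over $x_1,\dots,x_n\sim\mu$, every labeling in $\{-1,1\}^n$ is interpolated exactly by a member of $\mathcal F$.

With uniformly random labels, such an interpolant fits the sample with $\sigma^2=\varepsilon=1$.

**Construction details.** We use the following result of Gallager (1963). There are constants $\delta_0\in(0,1)$ and $r_0$ such that, for every multiple $r\ge r_0$ of $6$, some matrix $H\in\{0,1\}^{(r/2)\times r}$ has these properties:

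- It has three ones in each column and six in each row.
- Every nonzero vector in its kernel over $\mathbb F_2$ has at least $\delta_0r$ ones.

The first property gives $\|H\|_{\mathrm{op}}^2\le18$. The second gives
$$\nu\in\mathbb Z^r\setminus\{0\},\ H\nu=0\quad\Longrightarrow\quad\|\nu\|^2\ge\delta_0r. \tag{8}$$
Indeed, dividing $\nu$ by the greatest common divisor of its entries and reducing modulo $2$ produces a nonzero kernel vector over $\mathbb F_2$.

Put $\eta=1/704$ and $N=(6/\eta)^2d/L^2$. Let $r$ be the least multiple of $6$ with $r\ge(2N)^{\alpha/2}$, and let $m=\lceil N/r\rceil$. Either $m=1$ or $rm<2N$, and in both cases $r\ge(rm)^{\alpha/2}$. Taking $C$ large in the theorem, we have
$$r\ge r_0,\qquad N\le rm\le d/2,\qquad r\ge(rm)^{\alpha/2},\qquad m\le r,\qquad r\asymp(\sqrt d/L)^\alpha. \tag{9}$$

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Draw $\varphi\in\mathbb T^r$ and $\omega_1,\dots,\omega_m\in\mathbb T^{r/2}$ independently and uniformly, and set
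$$\theta_j=\varphi+H^\top\omega_j\in\mathbb T^r,\qquad x(\varphi,\omega)=\frac1{\sqrt d}\big(e^{\mathrm i\theta_{j,l}}\big)_{j\le m,\,l\le r}\in\mathbb C^{rm}\cong\mathbb R^{2rm}.$$
Pad $x$ with zeros to $\mathbb R^d$, and let $\mu$ be its law. Since $\|x\|^2=rm/d$, it lies in $\mathbb B$.

All $m$ blocks $\theta_j$ lie in the same coset of the closed subgroup $\Gamma=H^\top\mathbb T^{r/2}$. Changing the coset requires moving all $m$ blocks. A model can therefore store an $r$-dimensional coset and obtain the margin of an $rm$-dimensional point. Property (8) prevents this shared variable from spoiling the Poincaré constant.

### 5.1. Checking the assumptions

*Proof of Theorem 3(a).* Let $f$ be smooth and put $F(\varphi,\omega)=f(x(\varphi,\omega))$. Let $p_j\in\mathbb R^r$ be the gradient of $f(x)$ with respect to the angles $\theta_j$, so that $\sum_j\|p_j\|^2\le\|\nabla f\|^2/d$. Since $\nabla_\varphi F=\sum_jp_j$ and $\nabla_{\omega_j}F=Hp_j$,
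$$\|\nabla_\varphi F\|^2\le\frac md\|\nabla f\|^2,\qquad\|\nabla_\omega F\|^2\le\frac{18}d\|\nabla f\|^2. \tag{10}$$

Let $F_0(\varphi)=\mathbb E_\omega F(\varphi,\omega)$. This function is invariant under $\Gamma$, because a shift of $\varphi$ by an element of $\Gamma$ can be absorbed into every $\omega_j$. The Fourier coefficients of a $\Gamma$-invariant function vanish unless $H\nu=0$. By (8) and Parseval's identity, every smooth $\Gamma$-invariant function $F_1$ satisfies
$$\mathrm{Var}\,F_1\le\frac1{\delta_0r}\,\mathbb E\|\nabla F_1\|^2. \tag{11}$$
The uniform measure on a product of copies of $\mathbb T$ has Poincaré constant $1$. Combining this with (10), (11) and $m\le r$ gives
$$\mathrm{Var}_\mu f=\mathbb E\,\mathrm{Var}(F\mid\varphi)+\mathrm{Var}\,F_0\le\Big(18+\frac1{\delta_0}\Big)\frac{\mu\|\nabla f\|^2}d .$$
This is the Poincaré inequality.

For concentration, let $f$ be $1$-Lipschitz. By approximation we may assume that it is smooth. We treat $F-F_0$ and $F_0$ separately.

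Given $\varphi$, the function $F$ is $\sqrt{18/d}$-Lipschitz in $\omega$. A uniform angle is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian. Herbst's argument, as in (3), therefore gives
$$\mathbb P\big(|F-F_0|\ge t/\sqrt d\big)\le2e^{-ct^2}.$$

The function $F_0$ is $\sqrt{m/d}$-Lipschitz, and (11) applies to every smooth function of $F_0$. The exponential concentration theorem of Gromov & Milman (1983) then gives
$$\mathbb P\big(|F_0-\mathbb EF_0|\ge t/\sqrt d\big)\le Ce^{-ct\sqrt{r/m}} .$$

The support of $\mu$ has diameter at most $2\sqrt{rm/d}$, so only $t\le2\sqrt{rm}$ matters. In this range (9) gives
$$t\sqrt{r/m}=\frac{tr}{\sqrt{rm}}\ge t\,(rm)^{(\alpha-1)/2}\ge\frac{t^\alpha}2 .$$
Also $t^2\ge t^\alpha$ for $t\ge1$. Hence $\mathbb P(|f-\mu f|\ge t/\sqrt d)\le Ce^{-ct^\alpha}$ for all $t\ge0$, with universal constants. Enlarging $\kappa$ gives $\psi_\alpha$ concentration. ∎

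### 5.2. Complexity of the interpolating class

*Proof of Theorem 3(b).* On $\mathbb T^r$ define the translation-invariant metric and pseudometric
$$\varrho(\varphi,\psi)=\frac{\|e^{\mathrm i\varphi}-e^{\mathrm i\psi}\|}{\sqrt r},\qquad\varrho_\Gamma(\varphi,\psi)=\min_{\gamma\in\Gamma}\varrho(\varphi,\psi+\gamma).$$
Let $K_\psi=\{x(\psi,\omega):\omega\in(\mathbb T^{r/2})^m\}$. Minimizing over each block separately shows that
$$\mathrm{dist}\big(x(\varphi,\omega),K_\psi\big)=\sqrt{rm/d}\;\varrho_\Gamma(\varphi,\psi). \tag{12}$$

*Independent cosets are far apart.* We have $|e^{\mathrm it}-1|\ge2|t|/\pi$ for $|t|\le\pi$. A $\varrho$-ball of radius $a$ thus lies in a Euclidean ball of radius $\pi a\sqrt r/2$. Its uniform measure is at most $(\sqrt{2\pi e}\,a/4)^r\le(2a)^r$.

Take a grid in $\mathbb T^{r/2}$ with spacing at most $2\eta/3$ and at most $(11/\eta)^{r/2}$ points. Since $\|H\|_{\mathrm{op}}\le\sqrt{18}$, its image under $H^\top$ is an $\eta$-net of $\Gamma$ in the metric $\varrho$. For independent uniform $\varphi$ and $\varphi'$, it follows that
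$$\mathbb P\big(\varrho_\Gamma(\varphi,\varphi')\le\eta\big)\le(11/\eta)^{r/2}(4\eta)^r=(176\,\eta)^{r/2}=2^{-r}.$$
With probability at least $1-n^22^{-r}$, the latent variables $\varphi_1,\dots,\varphi_n$ of the sample are therefore pairwise more than $\eta$ apart in $\varrho_\Gamma$.

*The class.* Let $\mathcal G$ be a grid in $\mathbb T^r$ with spacing at most $2\eta/3$ and at most $(11/\eta)^r\le e^{9r}$ points. Every point of $\mathbb T^r$ is within $\varrho$-distance $\eta/3$ of $\mathcal G$. For $Y\subset\mathcal G$ with $|Y|\le n$, define
$$f_Y(x)=\mathrm{clip}_{[-1,1]}\Big(3-\frac6\eta\sqrt{\frac d{rm}}\;\min_{\psi\in Y}\mathrm{dist}(x,K_\psi)\Big),$$
with $f_\emptyset=-1$. Since $rm\ge N$, each $f_Y$ is $L$-Lipschitz. There are at most $(1+e^{9r})^n\le e^{10nr}$ such functions, and each is specified by at most $nr$ real numbers.

*Interpolation.* Given labels, let $Y$ contain a nearest grid point to each $\varphi_i$ with $y_i=1$. If $y_i=1$, then $\varphi_i$ is within $\eta/3$ of $Y$ in $\varrho_\Gamma$, and (12) gives $f_Y(x_i)=1$. If $y_i=-1$, then $\varphi_i$ is at least $2\eta/3$ from $Y$, and (12) gives $f_Y(x_i)=-1$. Finally, $r\asymp(\sqrt d/L)^\alpha$ by (9). ∎

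Take $\alpha=1$, constant $L$, and $n$ polynomial in $d$. On this one distribution, an unrestricted model interpolates random labels robustly with $O(n\sqrt d)$ parameters. By Corollary 3, a two-layer ReLU network needs $\tilde\Omega(n)$ neurons, and hence $\tilde\Omega(nd)$ weights.

## 6. Discussion and Future Work

Under $\psi_\alpha$ concentration, the worst-case lower bound on the complexity of robust interpolation is exactly of order $n(\sqrt d/L)^\alpha$. In particular, the universal $nd$ law fails under a Poincaré inequality. The law survives, up to logarithms, for low-dimensional linear spaces, and for two-layer networks with a bounded Lipschitz constant. In both cases the reason is that the resampling chain quickly mixes everything the model can measure, while the input-gradient bound limits how far the model's output moves in that time.

Two questions remain. First, our two-layer bound scales as $L^{-4}$, whereas the Gaussian law scales as $L^{-2}$. It improves on (1) for $L$ up to about $d^{1/6}$, and we do not know the correct dependence for growing $L$. Second, evaluating the functions in Theorem 3 is a decoding problem, and we do not claim that small networks compute them. Whether deep networks of polynomial size obey the $nd$ law on all Poincaré data is open.

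## References

- Adi, Y., Nemcovsky, Y., Schwing, A., and Hazan, T. On the generalization of Bayesian deep nets for multi-class classification. arXiv:2002.09866, 2020.
- Alquier, P., Ridgway, J., and Chopin, N. On the properties of variational approximations of Gibbs posteriors. *JMLR*, 2016.
- Boas, R. P. *Entire Functions*. Academic Press, 1954.
- Brazitikos, S. A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060, 2026.
- Bu, Y., Zou, S., and Veeravalli, V. V. Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- Bubeck, S., Li, Y., and Nagaraj, D. A law of robustness for two-layers neural networks. *COLT*, 2021.
- Bubeck, S. and Sellke, M. A universal law of robustness via isoperimetry. *NeurIPS*, 2021. arXiv:2105.12806.
- Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
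- Gallager, R. G. *Low-Density Parity-Check Codes*. MIT Press, 1963.
- Gromov, M. and Milman, V. D. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.
- Kane, D., Klivans, A., and Meka, R. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. *COLT*, 2013.
- Khot, S. and Naor, A. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- Kumar, T., Luo, K., and Sellke, M. No free prune: information-theoretic barriers to pruning at initialization. *ICML*, 2024.
- Ledoux, M. Concentration of measure and logarithmic Sobolev inequalities. *Séminaire de Probabilités XXXIII*, 1999.
- Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- Lyons, T. J. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
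- Naor, A. A spectral gap precludes low-dimensional embeddings. *SoCG*, 2017.
- Naor, A., Peres, Y., Schramm, O., and Sheffield, S. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.
- Peter, T. J. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.
- Shmalo, Y. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
- Wu, Y., Huang, H., and Zhang, H. A law of robustness beyond isoperimetry. *ICML*, 2023.
- Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A. Appendix

### A.1. Proof of Lemma 1

Write $g(x)=\mathbb E[y\mid x]$, $z=y-g(x)$ and $\tilde f=f-\mu f$, and let $\hat{\mathbb E}$ denote the sample average. Then $|z|\le2$, $\mathbb E|z|\le1$, and $|\tilde f|\le2L$ on $\mathbb B$. Put
$$W=\sup_{f\in\mathcal F}\hat{\mathbb E}[z\tilde f].$$

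*The mean of $W$.* By the definition of complexity, there is a subset $\mathcal F_0\subset\mathcal F$ with $|\mathcal F_0|\le e^Q$ such that every $\tilde f$ is uniformly within $\varepsilon/64$ of $\tilde f_0$ for some $f_0\in\mathcal F_0$. Let $f_*$ maximize $\hat{\mathbb E}[z\tilde f]$ over $\mathcal F_0$. Then
$$\mathbb EW\le\mathbb E\,\hat{\mathbb E}[z\tilde f_*]+\varepsilon/64 .$$

Given the sample, draw independent signs $s_i$ with means $z_i/2$. The pairs $(x_i,s_i)$ are i.i.d. Moreover $s_i$ is independent of $x_i$, because $\mathbb E[z_i\mid x_i]=0$. Hence
$$\sum_iI(x_i;f_*,s_i)=\sum_iI(x_i;f_*\mid s_i)\le\sum_iI(x_i,s_i;f_*)\le\log|\mathcal F_0|\le Q .$$
Now draw $i$ uniformly from $\{1,\dots,n\}$, and set $w=(i,s_i,f_*)$, $x=x_i$ and $f_w=s_if_*$. Then $x\sim\mu$ and $I(w;x)\le Q/n$. Therefore
$$\mathbb E\,\hat{\mathbb E}[z\tilde f_*]=2\,\mathbb E[f_w(x)-\mu f_w]\le2\Delta(\mathcal F,Q/n)\le\varepsilon/16,$$
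and so $\mathbb EW\le\varepsilon/8$.

*From $W$ to the training error.* Fix $f\in\mathcal F$ and put $a=\hat{\mathbb E}[g-f]$. Then $\mu f=\hat{\mathbb E}[g-\tilde f]-a$. Expanding $y-f=z+(g-f)$ and using $z^2+2zg=y^2-g^2$ gives
$$\hat{\mathbb E}(y-f)^2\ge\hat{\mathbb E}[y^2-g^2]-2\hat{\mathbb E}[z\tilde f]-2(\hat{\mathbb E}z)\,\hat{\mathbb E}[g-\tilde f]+2a\,\hat{\mathbb E}z+a^2 .$$
We have $2a\,\hat{\mathbb E}z+a^2\ge-(\hat{\mathbb E}z)^2\ge-2|\hat{\mathbb E}z|$ and $|g-\tilde f|\le1+2L$. It follows that
$$\hat{\mathbb E}(y-f)^2\ge\hat{\mathbb E}[y^2-g^2]-2W-4(1+L)\,|\hat{\mathbb E}z| .$$

The variable $y^2-g^2$ lies in $[-1,1]$ and has mean $\sigma^2$. Changing one sample changes $W$ by at most $8L/n$. By the inequalities of Hoeffding and McDiarmid, with probability at least $1-4e^{-cn\varepsilon^2/L^2}$ we have simultaneously
$$\hat{\mathbb E}[y^2-g^2]>\sigma^2-\frac\varepsilon4,\qquad W\le\frac\varepsilon4,\qquad|\hat{\mathbb E}z|\le\frac\varepsilon{16(1+L)} .$$
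On this event every $f\in\mathcal F$ has training error larger than $\sigma^2-\varepsilon$. ∎
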